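\documentclass[11pt,a4paper]{amsart}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\JJ}{\mathbb J}
\newcommand{\PP}{\mathbb P}
\newcommand{\calF}{\mathcal F}
\newcommand{\calH}{\mathcal H}
\newcommand{\calJ}{\mathcal J}
\newcommand{\calM}{\mathcal M}
\newcommand{\calN}{\mathcal N}
\newcommand{\calU}{\mathcal U}
\newcommand{\calY}{\mathcal Y}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\<}{\langle}
\renewcommand{\>}{\rangle}
\newcommand{\veps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
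\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title[Strict pre-dissipativity and exponential dichotomy]{Strict pre-dissipativity and exponential dichotomy by output injection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study strict pre-dissipativity of generalized linear-quadratic problems on Hilbert spaces, with bounded control and observation operators and a control cost that dominates the input term. For a class of semigroups containing all analytic ones and all those with compact resolvent, we prove that strict pre-dissipativity holds at a steady state if and only if the steady state has a Lagrange multiplier and some bounded output injection produces an exponential dichotomy. For arbitrary semigroups with relatively compact observation, a Fredholm index is the only obstruction to this equivalence, and it does occur. The main tool is a theorem on static output feedback. On complex spaces and for compact resolvent, it shows that the feedbacks producing an exponential dichotomy form an open dense set if two uniform Hautus tests hold on the imaginary axis, and the empty set otherwise.
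\end{abstract}

\maketitle

\section{Introduction}
Strict dissipativity goes back to Willems \cite{Will72}. In optimal control, where the supply rate is the stage cost, it underlies the stability theory of economic model predictive control \cite{DiAR11} and the turnpike property \cite{GruM16}. The notion comes in two forms. Strict dissipativity asks for a storage function that is bounded from below. Strict \emph{pre}-dissipativity drops this requirement and is the natural form when the states range over a bounded set.

For generalized linear-quadratic optimal control problems (OCPs) in finite dimensions, Gr\"une and Guglielmi \cite{GruG21} showed that the first form corresponds to detectability, and the second to the absence of unobservable eigenvalues on the imaginary axis. Hilbert spaces were considered in \cite{GMS21} under a spectral decomposition assumption. Gr\"une, Philipp and Schaller \cite{GPS22} then reduced strict pre-dissipativity with quadratic storage to a Lyapunov inequality for a self-adjoint operator $P$. They derived a solution $P\ge0$ from exponential detectability and proved a converse under a range condition. They left open the exact relation of the inequality to detectability and the difference between the two forms of dissipativity. Related work on observability inequalities \cite{TWX20}, turnpikes \cite{GuLi24} and output-to-state stability \cite{CMW26} deals with stabilization and non-negative functionals. To our knowledge, no counterpart of exponential detectability has been established for indefinite $P$.

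We provide such a counterpart. Call the pair $(A,C)$ \emph{hyperbolically detectable} if $A+FC$ has an exponential dichotomy for some bounded $F$. In the setting of \cite{GPS22}, we prove that strict pre-dissipativity, with any $C^1$ storage function, is equivalent to hyperbolic detectability together with the existence of a Lagrange multiplier. The one additional assumption is that the operators $i\omega-A$, for large $|\omega|$, become uniformly invertible after compact perturbations. It holds whenever $A$ has compact resolvent, and for all analytic semigroups. The unstable part of the system may be infinite-dimensional, and no spectral decomposition is assumed. The assumption cannot be omitted, as a transport equation on the half-line shows.

For matrices, a generic output feedback moves every controllable and observable eigenvalue \cite{DaWa73}, which settles the question. For semigroups, moving eigenvalues is not enough, since the resolvent must be bounded on the whole imaginary axis. This calls for estimates that do not depend on the number of modes near a given frequency. The regularization results for matrices in \cite{BGKS19,Colb26} use unstructured perturbations and have bounds that grow with the dimension. We instead choose the feedback to maximize the integral of the logarithm of a closed-loop determinant, penalized by a logarithmic barrier. The principle that a maximum point of a polynomial stays away from its zero set is borrowed from the proofs of Ball's complex plank theorem \cite{Ball01} in \cite{Orte24,GKP23}. It yields dimension-free bounds here because a determinant is affine in rank-one directions.

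Section~\ref{sec:set} fixes the setting. Section~\ref{sec:haut} reduces strict pre-dissipativity to a Hautus test on the imaginary axis, mostly by classical arguments. Section~\ref{sec:small} contains the central step, Theorem~\ref{t:small} on output feedback with small gain. In Section~\ref{sec:inj} we build output injections from storage functions, which allows us to treat a bounded frequency range without any compactness. Section~\ref{sec:main} combines these results into the characterization (Theorem~\ref{t:main}), the index criterion (Theorem~\ref{t:index}) and the genericity statement (Theorem~\ref{t:generic}).

\section{Linear-quadratic problems and hyperbolic semigroups}\label{sec:set}
We begin with the notation and with the facts that are taken from the literature.

\smallskip
\textbf{Notation.} The Hilbert spaces below are all real or all complex. In the real case, every condition involving complex scalars refers to the complexifications. An operator is \emph{invertible} if it has a bounded, everywhere defined inverse. We write $\PP_M$ for the orthogonal projection onto $M$ and $\|\cdot\|_e$ for the distance to the compact operators. For a closed densely defined operator $S$ and $r>0$, the spectral subspace of $|S|=(S^*S)^{1/2}$ for $[0,r]$ is denoted by $\calN_r(S)$; see Appendix~\ref{a:ker}.

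\smallskip
\textbf{The OCP.} Let $A$ generate a $C_0$-semigroup $T(\cdot)$ on $\calH$, and let $B\in L(\calU,\calH)$ and $C\in L(\calH,\calY)$. As in \cite{GPS22}, we consider
\begin{equation}\label{e:ocp}
\min_{u\in L^2(0,\tau;\calU)}\int_0^\tau\ell(x,u)\,dt\quad\text{s.t.}\quad\dot x=Ax+Bu,\quad x(0)=x_0,
\end{equation}
where
$$
\ell(x,u)=\|Cx\|^2+\|Ku\|^2+2\Re\<z,x\>+2\Re\<v,u\>
$$
and the bounded operator $K$ satisfies $\|Ku\|\ge c_K\|Bu\|$ with some $c_K>0$. A \emph{steady state} is a pair $(x_e,u_e)\in\dom A\times\calU$ with $Ax_e+Bu_e=0$.

The OCP is \emph{strictly pre-dissipative} at $(x_e,u_e)$ if there are a \emph{storage function} $V\in C^1(\calH,\R)$ and a continuous, strictly increasing $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$ such that
$$
V'(x)(Ax+Bu)\le\ell(x,u)-\ell(x_e,u_e)-\alpha(\|x-x_e\|),\qquad x\in\dom A,\ u\in\calU.
$$
It is \emph{strictly dissipative} if $V$ can be taken bounded from below. We call $V$ \emph{quadratic} if it is the sum of a bounded quadratic form and a bounded real-linear functional. A \emph{multiplier} for $(x_e,u_e)$ is a vector $w\in\dom A^*$ with
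$$
A^*w=z+C^*Cx_e,\qquad B^*w=v+K^*Ku_e.
$$
By a \emph{solution} of the Lyapunov inequality we mean an operator $P=P^*\in L(\calH)$ such that, for some $m>0$,
\begin{equation}\label{e:lyap}
2\Re\<Ax,Px\>\le\|Cx\|^2-m\|x\|^2,\qquad x\in\dom A.
\end{equation}
The next theorem collects Theorems 9, 11, 17 and Corollary 14 of \cite{GPS22}.

\begin{thm}[\cite{GPS22}]\label{t:gps}
The following statements hold.
\begin{enumerate}
\item[{\rm (a)}] The OCP is strictly pre-dissipative at a steady state with a quadratic storage function if and only if this steady state has a multiplier and \eqref{e:lyap} has a solution.
\item[{\rm (b)}] It is strictly dissipative there with a quadratic storage function if and only if \eqref{e:lyap} has a solution $P\ge0$ such that $\ran P^{1/2}$ contains a multiplier.
\item[{\rm (c)}] If $K$ is bounded below, $\ran[A\;B]$ is closed and \eqref{e:lyap} has a solution, then some steady state has a multiplier.
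\item[{\rm (d)}] If $(A,C)$ is exponentially detectable, i.e., $A+FC$ is exponentially stable for some $F\in L(\calY,\calH)$, then \eqref{e:lyap} has a solution $P\ge0$.
\end{enumerate}
\end{thm}

\textbf{Hyperbolicity.} A generator is \emph{hyperbolic} if its semigroup has an exponential dichotomy. This means that $\calH$ is the direct sum of two closed invariant subspaces, that the semigroup is exponentially stable on the first, and that on the second it extends to a group which is exponentially stable in backward time. By the Gearhart--Pr\"uss theorem \cite{Prue84}, a generator is hyperbolic if and only if its resolvent exists and is bounded on $i\R$. It is exponentially stable if and only if the same is true on the closed right half-plane.

\begin{defn}
(a) The pair $(A,C)$ is \emph{hyperbolically detectable} if $A+FC$ is hyperbolic for some $F\in L(\calY,\calH)$.

(b) The generator $A$ is \emph{essentially hyperbolic on} $J\subset\R$ if there are a constant $\kappa$ and compact operators $N_\omega\in L(\calH)$ such that $i\omega-A-N_\omega$ is invertible and
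\begin{equation}\label{e:ess}
\|(i\omega-A-N_\omega)^{-1}\|\le\kappa,\qquad\omega\in J.
\end{equation}
It is \emph{essentially hyperbolic at infinity} if this holds on $\{|\omega|\ge L\}$ for some $L>0$.
\end{defn}

Generators of analytic semigroups are essentially hyperbolic at infinity, with $N_\omega=0$. Generators with compact resolvent are essentially hyperbolic on $\R$. Indeed, in this case $\calN_1(i\omega-A)$ is finite-dimensional and $i\omega-A$ is Fredholm of index zero, so Lemma~\ref{l:app}(b) applies.

The \emph{Hautus tests} on $J\subset\R$ require a constant $\kappa$ such that
\begin{align}
\|x\|&\le\kappa\big(\|(i\omega-A)x\|+\|Cx\|\big),&&x\in\dom A,\ \omega\in J,\tag{H}\label{e:H}\\
\|x\|&\le\kappa\big(\|(i\omega-A)^*x\|+\|B^*x\|\big),&&x\in\dom A^*,\ \omega\in J.\tag{H$^*$}\label{e:Hs}
\end{align}
If no set is named, $J=\R$ is meant. Both tests are preserved when $A$ is replaced by $A+BFC$, so both are necessary for such an operator to be hyperbolic. In particular, hyperbolic detectability implies \eqref{e:H}.

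From now on, $\kappa\ge1$ is a constant with $\|T(t)\|\le\kappa e^{\kappa t}$ and $\|B\|,\|C\|\le\kappa$. Whenever \eqref{e:ess}, \eqref{e:H} or \eqref{e:Hs} is assumed, we enlarge $\kappa$ so that it serves there as well. Put
$$
\beta:=\kappa+1,\qquad Q(\omega):=(\beta+i\omega-A)^{-1}.
$$
Then $\|Q(\omega)\|\le\kappa$ and $Q'=-iQ^2$. Plancherel's theorem and the resolvent identity give
\begin{equation}\label{e:planch}
\int_\R\|Q(\omega)x\|^2\,d\omega\le\pi\kappa^2\|x\|^2,\qquad
\|Q(\omega)x\|\le(1+\kappa|\omega-\omega'|)\|Q(\omega')x\|,
\end{equation}
and the same estimates hold for $Q(\omega)^*$. Finally, if $G\in L(\calH)$ and $R=(i\omega-A-G)^{-1}$ exists, then, with $D=\beta+G$ and $Q=Q(\omega)$,
\begin{equation}\label{e:res}
R=Q+QDR=Q+RDQ=Q+QDQ+QDRDQ.
\end{equation}

\section{The Hautus test on the imaginary axis}\label{sec:haut}
Throughout this section the generator $A$ is arbitrary. We call $P=P^*\in L(\calH)$ \emph{regular} if $|\Re\<Ax,Px\>|\le c\|x\|^2$ on $\dom A$ for some $c$. By polarization, a regular $P$ maps $\dom A$ into $\dom A^*$, and $A^*P+PA$ is bounded. The following lemma is an instance of the frequency theorem \cite{LiYa77}. We include the proof because regularity will be needed.

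\begin{lem}\label{l:kyp}
The inequality \eqref{e:lyap} has a solution if and only if \eqref{e:H} holds. In this case it has a regular solution.
\end{lem}
\begin{proof}
The left side of \eqref{e:lyap} does not change when $A$ is replaced by $A-i\omega$. Thus \eqref{e:lyap} gives $m\|x\|^2\le\|Cx\|^2+2\|P\|\|x\|\|(i\omega-A)x\|$, and \eqref{e:H} follows.

Assume \eqref{e:H} and put $m=1/(4\kappa^2)$. For $x_0\in\calH$ and $u\in L^2(0,\infty;\calH)$, let $x$ be the mild solution of $\dot x=(A-\beta)x+u$, $x(0)=x_0$. Set $f=u-\beta x$, so that $\dot x=Ax+f$. Then
$$
\calJ(x_0,u)=\int_0^\infty\big(\|f\|^2+\|Cx\|^2-m\|x\|^2\big)\,dt
$$
is a bounded quadratic form. For $x_0=0$, Plancherel's theorem and \eqref{e:H} yield $2m\|x\|_{L^2}^2\le\|f\|_{L^2}^2+\|Cx\|_{L^2}^2$. Hence $\calJ(0,u)$ dominates both $\frac12\|f\|_{L^2}^2$ and $m\|x\|_{L^2}^2$, and is therefore coercive in $u$. It follows that $\min_u\calJ(x_0,u)=-\<Px_0,x_0\>$ with a bounded self-adjoint $P$. By dynamic programming,
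$$
-\<Px_0,x_0\>=\min_{f\in L^2(0,t;\calH)}\left[\int_0^t\big(\|f\|^2+\|Cx\|^2-m\|x\|^2\big)\,ds-\<Px(t),x(t)\>\right].
$$
Let $x_0\in\dom A$ and $\phi(t)=\<PT(t)x_0,T(t)x_0\>$. Inserting $f=0$ and letting $t\to0$ gives $\phi'(0)\le\|Cx_0\|^2-m\|x_0\|^2$, which is \eqref{e:lyap}. For the minimizing $f$ we use $\|x(s)-T(s)x_0\|\le c\sqrt t\,\|f\|_{L^2}$ for $s\le t\le1$. For small $t$ this gives
$$
\phi(t)-\phi(0)\ge(1-c't)\|f\|_{L^2}^2-c'\sqrt t\,\|f\|_{L^2}\|x_0\|-c't\|x_0\|^2\ge-c''t\|x_0\|^2,
$$
with constants independent of $t$ and $x_0$. So $P$ is regular.
\end{proof}

\begin{prop}\label{p:haut}
For a steady state $(x_e,u_e)$ the following are equivalent:
\begin{enumerate}
\item[{\rm (i)}] The OCP \eqref{e:ocp} is strictly pre-dissipative at $(x_e,u_e)$.
\item[{\rm (ii)}] It is strictly pre-dissipative there with a quadratic storage function.
\item[{\rm (iii)}] The steady state has a multiplier and \eqref{e:H} holds.
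\end{enumerate}
\end{prop}
\begin{proof}
By Lemma~\ref{l:kyp} and Theorem~\ref{t:gps}(a), only (i)$\Rightarrow$(iii) needs a proof. Put $\tilde z=z+C^*Cx_e$ and $\tilde v=v+K^*Ku_e$. After a shift of the variables, (i) reads
$$
V'(x_e+x)(Ax+Bu)\le\|Cx\|^2+\|Ku\|^2+2\Re\<\tilde z,x\>+2\Re\<\tilde v,u\>-\alpha(\|x\|).
$$
Drop the last term, replace $(x,u)$ by $\pm t(x,u)$, divide by $t$ and let $t\downarrow0$. We obtain
$$
V'(x_e)(Ax+Bu)=2\Re\<\tilde z,x\>+2\Re\<\tilde v,u\>.
$$
Hence the vector $w$ with $V'(x_e)=2\Re\<\,\cdot\,,w\>$ is a multiplier. Moreover, the function $W(x)=V(x_e+x)-V'(x_e)x$ satisfies
\begin{equation}\label{e:W}
W'(x)Ax\le\|Cx\|^2-\alpha(\|x\|),\qquad x\in\dom A.
\end{equation}

Choose $r>0$ such that $\|W'\|\le1$ on the closed ball of radius $r$. Let $\omega\in\R$, and let $x$ be a vector of norm $r$ in the (complexified) domain of $A$. Put $x_\varphi=e^{i\varphi}x$ in the complex case and $x_\varphi=\Re(e^{i\varphi}x)$ in the real case. Then
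$$
\|x_\varphi\|\le r,\qquad\|Cx_\varphi\|\le\|Cx\|,\qquad\|Ax_\varphi-\omega\partial_\varphi x_\varphi\|\le\|(i\omega-A)x\|,
$$
and at least one of $x_\varphi$, $x_{\varphi+\pi/2}$ has norm $\ge r/2$. The mean of $W'(x_\varphi)\partial_\varphi x_\varphi$ over a period vanishes. Averaging \eqref{e:W} along $x_\varphi$ therefore gives
$$
\tfrac12\alpha(r/2)\le\|(i\omega-A)x\|+r\|C\|\|Cx\|,
$$
and \eqref{e:H} follows by homogeneity.
\end{proof}

\section{Output feedback with small gain}\label{sec:small}
In this section the spaces are complex, $B$ and $C$ are arbitrary bounded operators, and $a\lesssim b$ means $a\le cb$ with $c$ depending only on $\kappa$.

\begin{thm}\label{t:small}
Let the spaces be complex and $J\subset\R$. Assume that $A$ is essentially hyperbolic on $J$ and that \eqref{e:H} and \eqref{e:Hs} hold on $J$. Then for each $\veps\in(0,1]$ there is $F\in L(\calY,\calU)$ with $\|F\|\le\veps$ such that $i\omega-A-BFC$ is invertible and
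$$
\|(i\omega-A-BFC)^{-1}\|\le c\,\veps^{-2}\qquad\text{for all }\omega\in J.
$$
The constant $c$ depends only on $\kappa$.
\end{thm}

The hypotheses of the theorem are in force for the rest of the section. Put
$$
\delta=(80\kappa^5)^{-1},\qquad I_j=[j\delta,(j+1)\delta],\qquad\JJ=\{j\in\Z:I_j\cap J\ne\varnothing\}.
$$
From \eqref{e:planch} we get
\begin{equation}\label{e:bessel}
\sum_{j\in\Z}\,\sup_{\omega\in I_j}\big(\|Q(\omega)x\|^2+\|Q(\omega)^*x\|^2\big)\lesssim\|x\|^2.
\end{equation}
We first attach finitely many inputs and outputs to each interval $I_j$. Their number need not be bounded in $j$.

\begin{lem}\label{l:loc}
There are finite-dimensional Hilbert spaces $\calU_j,\calY_j$ and operators $B_j\in L(\calU_j,\calH)$, $C_j\in L(\calH,\calY_j)$ of norm $\lesssim1$, $j\in\JJ$, with the following properties. Here $E=(E_j)_{j\in\JJ}$ is any family with $E_j\in L(\calY_j,\calU_j)$ and $\|E\|:=\sup_j\|E_j\|\le1$.
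\begin{enumerate}
\item[{\rm (a)}] The series $\sum_jB_jE_jC_j$ converges strongly to $BF_EC$, where $F_E\in L(\calY,\calU)$ and $\|F_E\|\lesssim\|E\|$. If such families $E^n$ converge to $E$ in each coordinate, then $F_{E^n}\to F_E$ and $F_{E^n}^*\to F_E^*$ strongly.
\item[{\rm (b)}] Write $R_E(\omega)=(i\omega-A-BF_EC)^{-1}$. For each $E$ and $j$ there are operator functions $W_0,W_1,W_2$ on $I_j$ with $C^1$-norms $\lesssim1$ such that
$$
R_E=W_0+W_1(C_jR_EB_j)W_2
$$
at all points of $I_j$ where $R_E$ exists.
\item[{\rm (c)}] For each $j\in\JJ$ and $\omega\in I_j$ there is an $E$ with $E_k=0$ for $k\ne j$ such that $R_E(\omega)$ exists.
\end{enumerate}
\end{lem}
\begin{proof}
Pick $\omega_j\in I_j\cap J$ and set
$$
S_j=i\omega_j-A,\qquad\calY_j=\calN_{1/(2\kappa)}(S_j),\qquad\calU_j=\calN_{1/(2\kappa)}(S_j^*).
$$
By \eqref{e:ess} and Lemma~\ref{l:app}(a), the compact operators $N_{\omega_j}$ and $N_{\omega_j}^*$ are bounded below on $\calY_j$ and $\calU_j$, respectively. So these spaces are finite-dimensional. With a number $r\in(0,1]$ to be fixed, define
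$$
C_j=\PP_{\calY_j}C^*C,\qquad B_j=rBB^*|_{\calU_j}.
$$

(a) For $y\in\calY_j$ we have $y=Q(\omega_j)(\beta+S_j)y$ and $\|(\beta+S_j)y\|\le(\beta+1)\|y\|$. Hence $\|\PP_{\calY_j}x\|\le(\beta+1)\|Q(\omega_j)^*x\|$, and likewise $\|\PP_{\calU_j}x\|\le(\beta+1)\|Q(\omega_j)x\|$. By \eqref{e:bessel}, the maps $\Pi_1x=(\PP_{\calY_j}x)_j$ and $\Pi_2x=(\PP_{\calU_j}x)_j$ into the Hilbert direct sums have norm $\lesssim1$. Thus
$$
F_E=rB^*\,\Pi_2^*\operatorname{diag}(E_j)\,\Pi_1C^*
$$
has the stated properties. We fix $r$, depending only on $\kappa$, so that $\|BF_EC\|\le\delta$ whenever $\|E\|\le1$.

(b) For $y\in\calY_j$, \eqref{e:H} gives $\|y\|^2\le4\kappa^2\|Cy\|^2=4\kappa^2\<C_jy,y\>$, so $\|y\|\le4\kappa^2\|C_jy\|$. For $x\in\dom A$ we have $\|x-\PP_{\calY_j}x\|\le2\kappa\|S_jx\|$. Together these yield
$$
\|x\|\le10\kappa^5\big(\|S_jx\|+\|C_jx\|\big).
$$
Hence there are operators $L_1,L_2$ of norm at most $20\kappa^5$ with $x=L_1S_jx+L_2C_jx$ on $\dom A$. For $\omega\in I_j$, the operator $\Delta(\omega)=L_1(i(\omega-\omega_j)-BF_EC)$ has norm at most $1/2$. With $L_k(\omega)=(I+\Delta(\omega))^{-1}L_k$ we obtain
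\begin{equation}\label{e:left}
x=L_1(\omega)(i\omega-A-BF_EC)x+L_2(\omega)C_jx,\qquad x\in\dom A.
\end{equation}
In the same way \eqref{e:Hs} gives
\begin{equation}\label{e:right}
x=M_1(\omega)(i\omega-A-BF_EC)^*x+M_2(\omega)B_j^*x,\qquad x\in\dom A^*.
\end{equation}
All four functions have $C^1$-norms $\lesssim1$. Wherever $R_E$ exists, these identities say that $R_E=L_1(\omega)+L_2(\omega)C_jR_E$ and $R_E=M_1(\omega)^*+R_EB_jM_2(\omega)^*$. Inserting the second formula into the first proves (b).

(c) Let $S=i\omega-A$. As $\delta\kappa<1$, the operator $S-N_{\omega_j}$ is invertible, so $S$ is Fredholm of index zero. By \eqref{e:left} and \eqref{e:right} with $E=0$, $C_j$ is injective on $\ker S$ and $B_j^*$ is injective on $\ker S^*$. Hence we can choose $E_j$ such that $\Theta=\PP_{\ker S^*}B_jE_jC_j|_{\ker S}$ is a bijection onto $\ker S^*$. Write $S-tB_jE_jC_j$ as a block operator from $\ker S\oplus(\ker S)^\perp$ to $\ker S^*\oplus\ran S$. For small $t>0$ its lower right entry is invertible, with Schur complement $-t\Theta+O(t^2)$. So $tE_j$ is as required.
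\end{proof}

The next proposition is the core of the argument. Its constants depend neither on $\JJ_0$ nor on the dimensions of the spaces $\calU_j,\calY_j$.

\begin{prop}\label{p:var}
Let $\JJ_0\subset\JJ$ be finite, $\Omega=\bigcup_{j\in\JJ_0}I_j$ and $\lambda\ge36$. There is a family $E$, vanishing outside $\JJ_0$, such that $\|E\|<1$, $R_E$ exists on $\Omega$, and
$$
\|E\|\lesssim\lambda^{-1/2},\qquad\sup_{\omega\in\Omega}\|R_E(\omega)\|\lesssim\frac{\lambda}{(1-\|E\|)^2}.
$$
\end{prop}
\begin{proof}
We regard families vanishing outside $\JJ_0$ as block diagonal matrices. Then $BF_EC=\bB E\bC$, where $\bB$ is the row of the $B_j$ and $\bC$ is the column of the $C_j$, $j\in\JJ_0$.

\smallskip
\emph{Step 1: The extremal problem.} By Lemma~\ref{l:loc}(c) and compactness, we can cut $\Omega$ into finitely many compact intervals, on each of which $R_{E^0}$ exists for some fixed $E^0$. On such an interval put
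$$
d(\omega,E)=\det\big(I-\bC R_{E^0}(\omega)\bB(E-E^0)\big).
$$
This function is analytic in $\omega$ and a nonzero polynomial in $E$. It is nonzero exactly when $R_E(\omega)$ exists, and then
$$
\big(I-\bC R_{E^0}\bB(E-E^0)\big)\,\bC R_E\bB=\bC R_{E^0}\bB.
$$
Let $j\in\JJ_0$, let $u\in\calU_j$ and $y\in\calY_j$ be unit vectors, and let $Z=\<\,\cdot\,,y\>u$ act in the $j$-th block. The last identity shows that, for complex $t$,
\begin{equation}\label{e:rank1}
d(\omega,E+tZ)=d(\omega,E)\big(1-tg(\omega)\big),\qquad g(\omega):=\<C_jR_E(\omega)B_ju,y\>.
\end{equation}
On the block diagonal matrices with $\|E\|<1$ define
$$
\Phi(E)=\int_\Omega\Big(\log|d(\omega,E)|+\Re\tr\big(\bC Q(\omega)\bB E\big)\Big)\,d\omega+\lambda\log\det(I-E^*E).
$$
The integrand is bounded above. Hence $\Phi$ is upper semicontinuous by Fatou's lemma and tends to $-\infty$ as $\|E\|\to1$. For $E$ outside the zero set of a nonzero polynomial, $d(\,\cdot\,,E)$ vanishes identically on none of the intervals, and then $\Phi(E)$ is finite. So $\Phi$ attains a finite maximum.

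From now on $E$ is a maximizer. Then $R_E$ exists on $\Omega$ except at finitely many points. Put
$$
\theta=1-\|E\|,\qquad\Lambda=\sqrt\lambda/\theta\ge6.
$$

\smallskip
\emph{Step 2: A weak type estimate.} We claim that every function $g$ as in \eqref{e:rank1} satisfies
\begin{equation}\label{e:weak}
\big|\{\omega\in\Omega:|g(\omega)|>s\}\big|\le15\Lambda^2s^{-2},\qquad s\ge\Lambda.
\end{equation}
We have $\det(I-E^*E)=\det\Gamma$, where $\Gamma=\left[\begin{smallmatrix}I&E^*\\E&I\end{smallmatrix}\right]\ge\theta$. Replacing $E$ by $E+tZ$ adds to $\Gamma$ a Hermitian matrix $\Gamma_t$ of rank at most two and norm $|t|$, which is real-linear in $t$. Since $\log(1+\mu)\ge\mu-\mu^2$ for $|\mu|\le1/2$,
$$
\log\det(\Gamma+\Gamma_t)-\log\det\Gamma\ge\tr(\Gamma^{-1}\Gamma_t)-2|t|^2\theta^{-2},\qquad|t|\le\theta/2.
$$
Now average the inequality $\Phi(E+tZ)-\Phi(E)\le0$ over the circle $|t|=\rho\le\theta/2$. The terms linear in $t$ drop out. By Jensen's formula, the mean of $\log|1-tg|$ is $\log^+(\rho|g|)$. The order of integration may be changed because $g$ is meromorphic on each interval, so that $\log(1+|g|)$ is integrable. We obtain
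$$
\int_\Omega\log^+\big(\rho|g(\omega)|\big)\,d\omega\le2\Lambda^2\rho^2.
$$
For $s\ge\Lambda$ we may take $\rho=e/s$, and \eqref{e:weak} follows from $2e^2<15$.

Integrating the distribution function and using $|I_j|\le1$, we also get
\begin{equation}\label{e:L1}
\int_{I_j}|\<C_jR_E(\omega)B_ju,y\>|\,d\omega\le16\Lambda\|u\|\|y\|,\qquad u\in\calU_j,\ y\in\calY_j.
\end{equation}

\smallskip
\emph{Step 3: The resolvent bound.} Let $j\in\JJ_0$, let $R_E$ exist at $\omega_0\in I_j$, and put $\nu=\|C_jR_E(\omega_0)B_j\|$. Lemma~\ref{l:loc}(b) gives $\|R_E(\omega_0)\|\lesssim1+\nu$. We show that $\nu\lesssim\Lambda^2$, and may assume $\nu\ge2\Lambda$.

Choose unit vectors $u,y$ with $|g(\omega_0)|=\nu$. As $\|R_E(\omega_0)\|\lesssim\nu$, the Neumann series provides $c_1\in(0,\delta]$, depending only on $\kappa$, such that $|g(\omega)|>\nu/2$ for $|\omega-\omega_0|\le c_1/\nu$. These $\omega$ fill a subset of $I_j$ of measure at least $c_1/\nu$. So \eqref{e:weak} gives $c_1/\nu\le60\Lambda^2/\nu^2$, as desired.

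Thus $\|R_E\|\lesssim\Lambda^2$ outside a finite subset of $\Omega$. A resolvent cannot stay bounded on approach to a spectral point. Hence $R_E$ exists, with the same bound, on all of $\Omega$.

\smallskip
\emph{Step 4: An integrated bound.} In the mean, $\Lambda^2$ improves to $\Lambda$. Precisely, we claim that
\begin{equation}\label{e:int}
\int_\Omega\big|\<(R_E(\omega)-Q(\omega))x,x'\>\big|\,d\omega\lesssim\Lambda\|x\|\|x'\|,\qquad x,x'\in\calH.
\end{equation}
Let $u:I_j\to\calU_j$ and $y:I_j\to\calY_j$ be $C^1$, and put $h(\omega,s)=\<C_jR_E(\omega)B_ju(s),y(s)\>$. Then
$$
|h(\omega,\omega)|\le|h(\omega,j\delta)|+\int_{I_j}|\partial_sh(\omega,s)|\,ds.
$$
Integrate in $\omega$ and apply \eqref{e:L1} for each fixed $s$. This bounds $\int_{I_j}|h(\omega,\omega)|\,d\omega$ by $48\Lambda\|u\|_{C^1}\|y\|_{C^1}$. By Lemma~\ref{l:loc}(b), applied with $u=W_2a$ and $y=W_1^*b$, it follows that
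$$
\int_{I_j}|\<R_E(\omega)a(\omega),b(\omega)\>|\,d\omega\lesssim\Lambda\|a\|_{C^1(I_j)}\|b\|_{C^1(I_j)}
$$
for all $a,b\in C^1(I_j,\calH)$. Take $a=DQ(\cdot)x$ and $b=D^*Q(\cdot)^*x'$ with $D=\beta+\bB E\bC$. By \eqref{e:res} and $Q'=-iQ^2$, the part of the integral in \eqref{e:int} over $I_j$ is
$$
\lesssim\Lambda\,\sup_{I_j}\|Q(\cdot)x\|\,\sup_{I_j}\|Q(\cdot)^*x'\|.
$$
Summing over $j$ with the Cauchy--Schwarz inequality and \eqref{e:bessel} proves \eqref{e:int}.

\smallskip
\emph{Step 5: The size of the maximizer.} Suppose $\sigma=\|E\|>0$. Choose $j$ and unit vectors $u,y$ with $E_jy=\sigma u$ and $E_j^*u=\sigma y$. For small real $t$, passing to $E+tZ$ changes one singular value from $\sigma$ to $\sigma+t$ and leaves the others fixed. By Step 3, $g$ is bounded, so we may differentiate under the integral:
$$
0=\frac d{dt}\Phi(E+tZ)\Big|_{t=0}=-\Re\int_\Omega\<(R_E-Q)B_ju,C_j^*y\>\,d\omega-\frac{2\lambda\sigma}{1-\sigma^2}.
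$$
With \eqref{e:int} we conclude that
$$
\frac{\lambda\sigma}\theta\le\frac{2\lambda\sigma}{1-\sigma^2}\lesssim\Lambda=\frac{\sqrt\lambda}\theta.
$$
The factor $\theta$ cancels, and $\sigma\lesssim\lambda^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:small}]
Take $\lambda=c_2\veps^{-2}$, where $c_2\ge36$ depends only on $\kappa$ and is so large that the families from Proposition~\ref{p:var} satisfy $\|E\|\le1/2$ and $\|F_E\|\le\veps$. Apply the proposition to an increasing sequence of finite sets exhausting $\JJ$. Each coordinate lies in a finite-dimensional space, so a subsequence $E^n$ of the resulting families converges coordinatewise to some $E$. Put $F=F_E$. By Lemma~\ref{l:loc}(a), $\|F\|\le\veps$.

For $\omega\in J$ and large $n$, the operator $i\omega-A-BF_{E^n}C$ and its adjoint are bounded below by $\veps^2/c$, with $c$ depending only on $\kappa$. By Lemma~\ref{l:loc}(a), both lower bounds pass to the limit. Hence $i\omega-A-BFC$ is invertible with the asserted bound.
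\end{proof}

\section{Output injections from storage functions}\label{sec:inj}
Theorem~\ref{t:small} does not apply at frequencies where $i\omega-A$ fails to be Fredholm of index zero. On a bounded frequency range this can be overcome by an output injection which need not be small. The spaces may again be real or complex. For $m>0$ put $\gamma=4\beta^2/m$ and
$$
X=\gamma\int_0^\infty e^{-2\beta t}T(t)T(t)^*\,dt\ \ge0,
$$
the integral being taken in the strong sense. This Gramian satisfies
\begin{equation}\label{e:gram}
2\Re\<Xp,(\beta-A^*)p\>=\gamma\|p\|^2,\qquad p\in\dom A^*.
\end{equation}
In particular, $X$ maps $\dom A^*$ into $\dom A$, and $AX+XA^*$ is bounded.

\begin{lem}\label{l:star}
Let $P=P^*\in L(\calH)$. Assume that $\Re s=0$, or that $\Re s\ge0$ and $P\ge0$. If $\xi\in\dom A$ and $p,f\in\calH$ satisfy $(s-A)\xi=Xp+f$, then
$$
2\Re\<\xi,(I+PX)p+Pf\>\ge-2\Re\<A\xi,P\xi\>-\tfrac m2\|\xi\|^2-\tfrac2\gamma\|f\|^2.
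$$
\end{lem}
\begin{proof}
Let $h=(\beta+\bar s-A^*)^{-1}p$. By \eqref{e:gram}, $2\Re\<Xp,h\>\ge\gamma\|h\|^2$. Therefore
$$
2\Re\<\xi,p\>=2\Re\<Xp+\beta\xi+f,h\>\ge-\tfrac1\gamma\|\beta\xi+f\|^2\ge-\tfrac m2\|\xi\|^2-\tfrac2\gamma\|f\|^2.
$$
It remains to add $2\Re\<\xi,P(Xp+f)\>=2\Re\<P\xi,(s-A)\xi\>\ge-2\Re\<A\xi,P\xi\>$.
\end{proof}

\begin{prop}\label{p:real}
Let $P$ solve \eqref{e:lyap} with the constant $m$, assume that $I+PX$ is invertible, and put
$$
F=-X(I+PX)^{-1}C^*.
$$
If $P\ge0$, then $A+FC$ is exponentially stable. If $P$ is regular, then $A+FC$ is hyperbolic.
\end{prop}
\begin{proof}
Let $s$ be as in Lemma~\ref{l:star}, $\xi\in\dom A$ and $f=(s-A-FC)\xi$. Then $(s-A)\xi=Xp+f$ with $(I+PX)p=-C^*C\xi$. The lemma and \eqref{e:lyap} give
$$
\tfrac m2\|\xi\|^2\le2\|P\|\|\xi\|\|f\|+\tfrac2\gamma\|f\|^2.
$$
So $s-A-FC$ is bounded below, uniformly in $s$. If $P\ge0$, this holds on the closed right half-plane. That set is connected and meets the resolvent set, so it is contained in the resolvent set. Exponential stability follows.

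If $P$ is regular, it remains to show that $(i\omega-A-FC)^*$ is injective for $\omega\in\R$. The operator $Z=I+PX$ leaves $\dom A^*$ invariant, and the commutator
$$
G=A^*Z-ZA^*=(A^*P+PA)X-P(AX+XA^*)
$$
is bounded. For large $n$, the operator $(n-A^*)Z=(Z-G(n-A^*)^{-1})(n-A^*)$ maps $\dom A^*$ onto $\calH$. Hence $Z\dom A^*=\dom A^*$.

Now let $(i\omega-A-FC)^*q=0$. Then $p=Z^{-1}q\in\dom A^*$, $x=Xp\in\dom A$ and $q=p+Px$. As $XZ^{-1}$ is self-adjoint, $\<x,q\>$ is real and $(i\omega-A)^*q=-C^*Cx$. Pairing with $x$ and using \eqref{e:gram} and \eqref{e:lyap}, we find
$$
2\|Cx\|^2=2\Re\<Ax,p+Px\>\le2\beta\|x\|\|p\|-\gamma\|p\|^2+\|Cx\|^2-m\|x\|^2.
$$
Since $\gamma m>\beta^2$, this forces $x=p=0$, and thus $q=0$.
\end{proof}

Note that $I+PX$ is invertible if and only if the self-adjoint operator $I+X^{1/2}PX^{1/2}$ is. This is automatic for $P\ge0$. In the next proof it is achieved by a perturbation of $P$.

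\begin{prop}\label{p:low}
Assume \eqref{e:H}, and assume that $R(\omega)=(i\omega-A)^{-1}$ exists and is uniformly bounded on $\{|\omega|\ge L\}$ for some $L>0$. Then $(A,C)$ is hyperbolically detectable.
\end{prop}
\begin{proof}
\emph{Step 1: Choice of $P$.} Let $Q_0=Q(0)$. The pair $(A,CQ_0)$ satisfies \eqref{e:H}. This is clear for $|\omega|\ge L$. For $|\omega|\le L$ it follows from $Cx=(\beta-i\omega)CQ_0x+CQ_0(i\omega-A)x$. By Lemma~\ref{l:kyp}, there are a regular $P_0$ and $m>0$ with
$$
2\Re\<Ax,P_0x\>\le\|CQ_0x\|^2-2m\|x\|^2.
$$
Put $P=P_0-Q_0^*C^*CQ_0$. Since $Q_0Ax=\beta Q_0x-x$ and $\beta\ge1$, the operator $P$ is regular and
$$
2\Re\<Ax,Px\>\le2\|Cx\|\|CQ_0x\|-\|CQ_0x\|^2-2m\|x\|^2.
$$
With $c_0=\|C\|^4/m$ we deduce, for $x\in\dom A$, both
\begin{align}
2\Re\<Ax,Px\>&\le\|Cx\|^2-2m\|x\|^2,\label{e:P1}\\
2\Re\<Ax,Px\>&\le c_0\|Q_0x\|^2-m\|x\|^2.\label{e:P2}
\end{align}
Let $X$ be the Gramian for this $m$, and set $H=I+X^{1/2}PX^{1/2}$ and $\Gamma=Q_0X^{1/2}$.

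\smallskip
\emph{Step 2: A lower bound.} We claim that, for some $a>0$,
\begin{equation}\label{e:HG}
\|H\eta\|+\|\Gamma\eta\|\ge2a\|\eta\|,\qquad\eta\in\calH.
\end{equation}
Otherwise there are unit vectors $\eta_k$ with $H\eta_k\to0$ and $\Gamma\eta_k\to0$. Put
$$
p_k=-PX^{1/2}\eta_k,\qquad x_k=Xp_k=X^{1/2}(\eta_k-H\eta_k),\qquad q_k=(I+PX)p_k.
$$
Then $(x_k)$ is bounded, and
\begin{equation}\label{e:seq}
Q_0x_k\to0,\qquad q_k\to0,\qquad\<Px_k,x_k\>\to-1.
\end{equation}
For $|\omega|\ge L$, apply Lemma~\ref{l:star} with $\xi=R(\omega)x_k$ and $f=0$. Together with \eqref{e:P2} it yields
\begin{equation}\label{e:pt}
\tfrac m2\|R(\omega)x_k\|^2\le c_0\|R(\omega)Q_0x_k\|^2+2\Re\<R(\omega)x_k,q_k\>.
\end{equation}

Let $\chi_n(\omega)=\max\{0,1-|\omega|/n\}$. Its Fourier transform is non-negative with integral $2\pi$, so $\|\int_\R\chi_nQ\,d\omega\|\le2\pi\kappa$. By \eqref{e:res}, $R=Q+Q(\beta+\beta^2R)Q$. Hence \eqref{e:planch} shows that the operators $\int_{|\omega|\ge L}\chi_nR\,d\omega$ are bounded uniformly in $n$. Moreover, $R=(I+\beta R)Q$ and $Q=(I-\beta Q)R$, so $\|R(\omega)x\|$ and $\|Q(\omega)x\|$ are uniformly comparable for $|\omega|\ge L$.

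Multiply \eqref{e:pt} by $\chi_n$, integrate over $|\omega|\ge L$ and let $n\to\infty$. On $|\omega|\le L$ use the second estimate in \eqref{e:planch}. With $c$ independent of $k$, this gives
$$
\int_\R\|Q(\omega)x_k\|^2\,d\omega\le c\big(\|Q_0x_k\|^2+\|x_k\|\|q_k\|\big)\to0.
$$
By Plancherel's theorem, $\int_0^1\|T(t)x_k\|^2\,dt\to0$. On the other hand, \eqref{e:P1} implies
$$
\<PT(t)x,T(t)x\>-\<Px,x\>\le\int_0^t\|CT(s)x\|^2\,ds,\qquad x\in\calH.
$$
Averaging over $t\in[0,1]$, we get
$$
-\<Px_k,x_k\>\le\big(\|P\|+\|C\|^2\big)\int_0^1\|T(t)x_k\|^2\,dt\to0.
$$
This contradicts \eqref{e:seq} and proves \eqref{e:HG}.

\smallskip
\emph{Step 3: Perturbation of $P$.} Let $\calM$ be the spectral subspace of $H$ for $[-a,a]$. By \eqref{e:HG}, $\Gamma|_\calM$ has a left inverse $\Gamma^\dagger\in L(\calH,\calM)$. With the convention $\sgn0=1$, put
$$
Y=(\Gamma^\dagger)^*\sgn(H|_\calM)\,\Gamma^\dagger,\qquad P_t=P+tQ_0^*YQ_0,\quad t>0.
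$$
The operator $P_t$ is regular. By \eqref{e:P1} and the boundedness of $Q_0A$, it solves \eqref{e:lyap} with the constant $m$ for small $t$.

Decompose $I+X^{1/2}P_tX^{1/2}=H+t\Gamma^*Y\Gamma$ with respect to $\calM\oplus\calM^\perp$. The upper left entry is $H|_\calM+t\sgn(H|_\calM)$, whose inverse has norm at most $1/t$. For small $t$, the lower right entry has an inverse of norm at most $2/a$. The off-diagonal entries are $O(t)$. So the Schur complement differs from the upper left entry by $O(t^2)$ and is invertible for small $t$. Then $I+P_tX$ is invertible, and Proposition~\ref{p:real} applies to $P_t$. In the real case $P$, $X$ and $Y$ are constructed on the real space, so the resulting $F$ is real.
\end{proof}

\section{Strict pre-dissipativity and hyperbolic detectability}\label{sec:main}
We can now prove the main result.

\begin{thm}\label{t:main}
Let the spaces be real or complex, and let $A$ be essentially hyperbolic at infinity. This holds, in particular, if $A$ has compact resolvent or generates an analytic semigroup. Then the following are equivalent:
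\begin{enumerate}
\item[{\rm (i)}] The Lyapunov inequality \eqref{e:lyap} has a self-adjoint solution.
\item[{\rm (ii)}] The Hautus test \eqref{e:H} holds.
\item[{\rm (iii)}] The pair $(A,C)$ is hyperbolically detectable.
\end{enumerate}
Moreover, the OCP \eqref{e:ocp} is strictly pre-dissipative at a steady state if and only if this steady state has a multiplier and $(A,C)$ is hyperbolically detectable.
\end{thm}
\begin{proof}
We noted (iii)$\Rightarrow$(ii) in Section~\ref{sec:set}. By Lemma~\ref{l:kyp} and Proposition~\ref{p:haut}, only (ii)$\Rightarrow$(iii) remains. It suffices to find $F_1\in L(\calY,\calH)$ such that $(i\omega-A-F_1C)^{-1}$ exists and is uniformly bounded for large $|\omega|$, because Proposition~\ref{p:low} then applies to $(A+F_1C,C)$. Let \eqref{e:ess} hold for $|\omega|\ge L$. In the complex case, Theorem~\ref{t:small} with $B=I$ and $J=\{|\omega|\ge L\}$ provides $F_1$.

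In the real case we pass to the complexification and treat the positive frequencies first. Let $B_+:L^2(0,\infty;\calH)\to\calH$ be the adjoint of $x\mapsto Q(\cdot)^*x$, which is bounded by \eqref{e:planch}. For $x\in\dom A^*$ and $s\in[\omega,\omega+1]$, the identity $x=Q(s)^*(\beta+is-A)^*x$ gives
$$
\|x\|\le(\beta+1)\|Q(s)^*x\|+\kappa\|(i\omega-A)^*x\|.
$$
Integrating in $s$ shows that $B_+$ satisfies \eqref{e:Hs} on $[L,\infty)$. By Theorem~\ref{t:small}, there is an operator $F_+=B_+F'$ such that $R_+(\omega)=(i\omega-A-F_+C)^{-1}$ exists and is bounded on $[L,\infty)$.

For $s,\omega>0$ the resolvent identity gives $\|Q(-\omega)Q(s)\|\le2\kappa/(s+\omega)$, and hence $\|Q(-\omega)B_+\|^2\le4\kappa^2/\omega$. Let $F_-$ be the complex conjugate of $F_+$. Then
$$
\|Q(\omega)F_-\|=\|Q(-\omega)F_+\|\to0\qquad(\omega\to+\infty),
$$
and $\|R_+(\omega)F_-\|\to0$ by \eqref{e:res}. The operator $F_1=F_++F_-$ is real, and
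$$
(i\omega-A-F_1C)^{-1}=(I-R_+(\omega)F_-C)^{-1}R_+(\omega)
$$
exists and is bounded for large positive $\omega$. Conjugation gives the same for large negative $\omega$.
\end{proof}

\begin{cor}\label{c:some}
Let $A$ have compact resolvent and let $K$ be bounded below. Then the OCP \eqref{e:ocp} is strictly pre-dissipative at some steady state if and only if $(A,C)$ is hyperbolically detectable.
\end{cor}
\begin{proof}
The range of $A$ is closed and of finite codimension, so $\ran[A\;B]$ is closed. Now combine Theorem~\ref{t:main} with Theorem~\ref{t:gps}(c).
\end{proof}

For comparison we record the case of storage functions that are bounded from below. It removes the condition $\ran C^*\subset\ran P$ from \cite[Theorem 17]{GPS22}. This case is much easier, and detectability could also be obtained here through the observability inequalities of \cite{TWX20}.

\begin{cor}\label{c:diss}
For any generator $A$, the OCP \eqref{e:ocp} is strictly dissipative at a steady state with a quadratic storage function if and only if this steady state has a multiplier and $(A,C)$ is exponentially detectable.
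\end{cor}
\begin{proof}
Necessity follows from Theorem~\ref{t:gps}(b) and Proposition~\ref{p:real}. Conversely, let $w$ be a multiplier and take $P\ge0$ from Theorem~\ref{t:gps}(d). As $w\in\dom A^*$, the operator $\tilde P=P+t\<\,\cdot\,,w\>w$ still solves \eqref{e:lyap} for small $t>0$. The bound $t|\<x,w\>|^2\le\|\tilde P^{1/2}x\|^2$ gives $w\in\ran\tilde P^{1/2}$, so Theorem~\ref{t:gps}(b) applies.
\end{proof}

Next, we move the compactness assumption from the generator to the observation. The hypothesis of the following theorem holds if $C$ is \emph{relatively compact}, i.e., if $C(\beta-A)^{-1}$ is compact. By the resolvent identity, it does not depend on the choice of $\beta$.

\begin{thm}\label{t:index}
Let $A$ be any generator and assume that $\|CQ(\omega)\|_e\to0$ as $|\omega|\to\infty$. Then $(A,C)$ is hyperbolically detectable if and only if \eqref{e:lyap} has a solution and
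\begin{equation}\label{e:index}
\dim\ker(i\omega-A)=\dim\ker(i\omega-A)^*\qquad\text{for all large }|\omega|.
\end{equation}
\end{thm}
\begin{proof}
$\Longrightarrow$: Let $A+FC$ be hyperbolic and $R(\omega)=(i\omega-A-FC)^{-1}$. Then \eqref{e:H} holds, so \eqref{e:lyap} has a solution. By \eqref{e:res}, $\|FCR(\omega)\|_e\to0$. Hence
$$
i\omega-A=(I+FCR(\omega))(i\omega-A-FC)
$$
is Fredholm of index zero for large $|\omega|$.

$\Longleftarrow$: By Lemma~\ref{l:kyp}, \eqref{e:H} holds. Let $S=i\omega-A$ and $\calN=\calN_{1/(2\kappa)}(S)$. By Lemma~\ref{l:app}(a), the operator $C|_\calN=CQ(\omega)(\beta+S)|_\calN$ is bounded below by $1/(2\kappa)$. Its essential norm is at most $(\beta+1)\|CQ(\omega)\|_e$. Therefore
\begin{equation}\label{e:fin}
\dim\calN_{1/(2\kappa)}(i\omega-A)<\infty\qquad\text{whenever}\quad2\kappa(\beta+1)\|CQ(\omega)\|_e<1.
\end{equation}
By \eqref{e:index} and Lemma~\ref{l:app}(b), $A$ is essentially hyperbolic at infinity, and Theorem~\ref{t:main} applies.
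\end{proof}

\begin{ex}
Condition \eqref{e:index} does not follow from strict pre-dissipativity. Let $\calH=L^2(0,\infty)$ and $Ax=-x'+x$ on $\{x\in H^1(0,\infty):x(0)=0\}$. Let $C$ be the restriction to a bounded interval, which is relatively compact. Since $\Re\<Ax,x\>=\|x\|^2$, the operator $P=-I$ solves \eqref{e:lyap}. For $z=0$ and $v=0$, the OCP is thus strictly pre-dissipative at $(0,0)$. However, $i\omega-A$ is injective, while $\ker(i\omega-A)^*$ is spanned by $s\mapsto e^{-(1+i\omega)s}$. By Theorem~\ref{t:index}, no bounded output injection produces an exponential dichotomy.
\end{ex}

Finally, we return to static output feedback.

\begin{thm}\label{t:generic}
Let the spaces be complex and let $C$ be relatively compact. For the set
$$
\calF=\{F\in L(\calY,\calU):A+BFC\text{ is hyperbolic}\}
$$
the following are equivalent:
\begin{enumerate}
\item[{\rm (i)}] $\calF$ is not empty.
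\item[{\rm (ii)}] The tests \eqref{e:H} and \eqref{e:Hs} hold, and $\dim\ker A=\dim\ker A^*$.
\item[{\rm (iii)}] $\calF$ is open and dense in the operator norm.
\end{enumerate}
If $A$ has compact resolvent, then every bounded $C$ is relatively compact and the condition on the kernels holds automatically.
\end{thm}
\begin{proof}
We equip $\dom A$ with the graph norm and use the stability of the index under small and under compact perturbations \cite[Section IV.5]{Kato}. The last assertion and (iii)$\Rightarrow$(i) are clear.

(i)$\Rightarrow$(ii). The Hautus tests are necessary, and $A:\dom A\to\calH$ is a compact perturbation of an isomorphism.

(ii)$\Rightarrow$(iii). Openness follows from the Gearhart--Pr\"uss theorem. By \eqref{e:fin} and Lemma~\ref{l:app}(b), $i\omega-A$ is semi-Fredholm for every $\omega\in\R$. Its index does not depend on $\omega$ and is therefore zero. By the same lemma, $A$ is essentially hyperbolic on $\R$. Theorem~\ref{t:small} now shows that $0$ lies in the closure of $\calF$. For every $F_0\in L(\calY,\calU)$, the generator $A+BF_0C$ again satisfies (ii), so $F_0$ lies in the closure as well.
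\end{proof}

With $B=C=I$, every generator with compact resolvent on a complex Hilbert space becomes hyperbolic under an open dense set of bounded perturbations. The closest earlier statement we know is Renardy's theorem \cite{Rena96} that, for a generic bounded perturbation, the growth bound is determined by the spectrum. Complex gains are needed in Theorems~\ref{t:small} and~\ref{t:generic}: for $\ddot x+x=u$, $y=x$, small real gains leave the eigenvalues on $i\R$.

\section{Conclusion}
For generators that are essentially hyperbolic at infinity, and at steady states with a multiplier, the two forms of dissipativity correspond to two properties of output injections. Strict dissipativity with quadratic storage means that $A+FC$ can be made exponentially stable. Strict pre-dissipativity means that it can be made hyperbolic. For other generators the second equivalence can fail, and for relatively compact observations the Fredholm index decides exactly when it does. We have not characterized hyperbolic detectability when neither Theorem~\ref{t:main} nor Theorem~\ref{t:index} applies, and we do not claim that the exponent $2$ in Theorem~\ref{t:small} is optimal.

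\appendix
\section{Approximate kernels}\label{a:ker}
Let $S$ be a closed densely defined operator in $\calH$, let $r>0$ and $\calN=\calN_r(S)$. Since $\dom|S|=\dom S$ and $\||S|x\|=\|Sx\|$, the spectral theorem shows that $\calN\subset\dom S$ and
$$
\|Sx\|\le r\|x\|\quad(x\in\calN),\qquad r\|x-\PP_\calN x\|\le\|Sx\|\quad(x\in\dom S).
$$

\begin{lem}\label{l:app}
{\rm (a)} Let $r=1/(2\kappa)$, and let $G$ be a bounded operator with $\|x\|\le\kappa(\|Sx\|+\|Gx\|)$ on $\dom S$. Then $\|x\|\le2\kappa\|Gx\|$ on $\calN$.

{\rm (b)} If $\dim\calN<\infty$, then $S$ has closed range and finite-dimensional kernel. If in addition $\dim\ker S=\dim\ker S^*$, then there is an operator $N$ of finite rank such that $S-N$ is invertible and $\|(S-N)^{-1}\|\le1/r$.
\end{lem}
\begin{proof}
Part (a) follows from $\kappa\|Sx\|\le\|x\|/2$ on $\calN$. In (b), $S$ is bounded below on $\dom S\cap\calN^\perp$, which gives the first claim. If the two kernels have the same dimension, the polar decomposition can be written as $S=U|S|$ with $U$ unitary. For $N=-rU\PP_\calN$ we then have $S-N=U(|S|+r\PP_\calN)$, and $|S|+r\PP_\calN\ge r$.
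\end{proof}
\end{document}
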